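# Exact minimax estimation of the random effects density in a fractional diffusion model, uniformly in the time horizon and up to the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ fractional diffusions on $[0,T]$ whose drifts contain random effects with a smooth density $f$ on $[0,1]$. Chebli, Fathallah and Slaoui bounded the expected uniform error of a Bernstein estimator of $f$. We replace their bound by a non-asymptotic one that has the minimax order for all $n$ and $T$, and we determine the minimax order at every point of $[0,1]$. When the error made on the random effects dominates, $f$ can be estimated faster at the endpoints than in the interior. In this range, and for integer smoothness, we find the exact asymptotic minimax risk, uniformly over $[0,1]$. It is given by an obstacle problem in the complex plane and by a family of constants joining Favard's constant to a Nikolskii constant. Under a slightly stronger condition, one estimator attains this risk at all points simultaneously.

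**Keywords:** Random effects; Fractional Brownian motion; Density deconvolution; Minimax risk; Boundary behaviour; Subharmonic functions.

## 1. Introduction

Stochastic differential equations with random effects describe populations whose members obey the same dynamics with individual parameters. Fractional Brownian motion (fBm) adds long memory to the noise. The parameters are not observed, so their density $f$ must be recovered from estimates whose accuracy depends on the time horizon $T$.

For Brownian noise, Comte, Genon-Catalot and Samson [6] bounded the $L^2$ risk of kernel and deconvolution estimators of $f$. El Omari, El Maroufy and Fuchs [12] studied kernel and histogram estimators for fBm. To reduce boundary bias when $f$ is supported on $[0,1]$, Chebli, Fathallah and Slaoui [4] applied a Bernstein estimator $\hat f_{N,n}$ of order $N$ to the maximum likelihood estimators (MLE) of the effects; see [5] for a sequel with discrete data. For $f\in C^2[0,1]$, Theorem 2 of [4] states that

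$$
\mathbb E\|\hat f_{N,n}-f\|\le \frac{\lambda_HN^4}{C_0^2T^{2-2H}}+\frac{N^{3/2}}{n^{1/2}}+O(N^{-1}). \tag{1.1}
$$

With the best $N$, the right-hand side has order $n^{-1/5}+T^{-(2-2H)/5}$.

The problem is equivalent to Gaussian deconvolution on an interval, with a noise level depending on $T$. For fixed noise on the line, the pointwise and uniform rates are due to Fan [13] and to Lounici and Nickl [21]. Butucea and Tsybakov [3] obtained sharp constants for supersmooth densities. Compact support improves the global rates at fixed noise, as shown by Meister [22] and by Wu and Yang [28]. Vanishing noise was studied by Delaigle [8] and, in Wasserstein distance, by Durot and Mukherjee [10]. The closest analogue of our rates is due to Lee and Kennedy [18], who found three regimes for a binomial mixing density at interior points. We know of no earlier result on the boundary behaviour, or on the exact risk, when the support is bounded and the noise level varies with $n$.

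We prove two theorems.

- Theorem 1 gives matching non-asymptotic upper and lower bounds, at each point and in uniform norm. In particular, (1.1) improves to $(\log n/n)^{2/5}+T^{-(2-2H)}$, with a further logarithmic gain in the second term.
- Theorem 2, the main result, gives the exact asymptotic risk at every point. One formula covers the interior, the boundary layer and the endpoints, for fixed, logarithmic and polynomial horizons.

Several ideas are borrowed. The duality between linear estimators and two-point tests comes from Donoho and Liu [9]; Polyanskiy and Wu [24] combined it with complex analysis. Moment matching is used as in [28]. The endpoint effect for polynomials is classical [11], and so are subharmonic envelopes [25]. Our $\bar\partial$ construction follows the method of peak sections [26], and our scaling limits are in the spirit of Levin and Lubinsky [19].

Section 2 sets out the model and Section 3 states the results. Section 4 illustrates them and Section 5 lists what remains open. The proofs are in Section 6, and the Appendix collects the classical results they use.

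## 2. Model, notations and assumptions

We observe on $[0,T]$ the solutions of

$$
dX^j_t=\big(a(X^j_t)+\phi_jb(t)\big)dt+\sigma(t)\,dW^{H,j}_t,\qquad X_0^j=x_0,\qquad j=1,\dots,n. \tag{2.1}
$$

The $W^{H,j}$ are independent normalized fBms with known index $H\in(1/2,1)$. The $\phi_j$ are i.i.d. with density $f$ on $I=[0,1]$, and are independent of the fBms. The functions $a,b,\sigma$ are known.

**Notations.** Following [4, 23], let

$$
k_H(t,u)=\frac{u^{1/2-H}(t-u)^{1/2-H}}{2H\,\Gamma(\frac32-H)\Gamma(H+\frac12)},\qquad
\lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad w^H_t=\frac{t^{2-2H}}{\lambda_H},
$$

so that $\int_0^tk_H(t,u)\,du=w_t^H$. Put

$$
J_2(t)=\frac{d}{dw^H_t}\int_0^tk_H(t,u)\frac{b(u)}{\sigma(u)}\,du,\qquad \tau=\Big(\int_0^TJ_2^2\,dw^H\Big)^{-1/2}.
$$

We write $\|\cdot\|$ for the supremum norm on $I$, $\gamma_\tau$ for the $\mathcal N(0,\tau^2)$ density, $d(z)$ for the distance from $z\in\mathbb C$ to $I$, and $dA$ for area measure.

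Fix $\beta,R>0$ and let $r=\lceil\beta\rceil$. For a function $\eta$ on $I$, set

$$
[\eta]=\sup_{u\ne u'}\frac{|\eta^{(r-1)}(u)-\eta^{(r-1)}(u')|}{|u-u'|^{\beta-r+1}}.
$$

Let $\mathcal F$ be the set of probability densities on $I$ with $[f]\le R$. The minimax risks, over all estimators based on the trajectories, are

$$
\mathcal R(x)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E|\tilde f(x)-f(x)|,\qquad
\mathcal R_\infty=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|.
$$

**Assumptions.**

- **(A1)** $a$ is Lipschitz, $b$ is continuous, and $\sigma$ is positive and Hölder of order greater than $1-H$.
- **(A2)** The integral defining $J_2$ is absolutely continuous in $t$, and $0<\tau\le\tau_0$ for a fixed $\tau_0$.
- **(A3)** $f\in\mathcal F$.

These hold throughout. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $\beta,R,\tau_0$.

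**Comments on the assumptions.**

- Under (A1), equation (2.1) has a unique pathwise solution.
- (A2) allows both fixed and growing horizons.
- The setting of [4] corresponds to $\beta=2$. Nothing is required of $f(0)$ and $f(1)$.

## 3. Hybrid estimation of the random effects density

### 3.1 Density approximation based on entire kernels

Let $\mathcal K$ be the space of entire functions $K$, real on $\mathbb R$, such that

$$
\|K\|_*^2=\frac1{\pi\tau^2}\int_I\int_{\mathbb C}|K(z)|^2e^{-|z-u|^2/\tau^2}dA(z)\,du<\infty .
$$

We approximate $f(x)$ by $\int_IKf$. Put

$$
\operatorname{bias}_x(K)=\sup_{[\eta]\le1}\Big|\eta(x)-\int_IK\eta\Big|,\qquad g_0=\mathbf 1_I*\gamma_\tau .
$$

The following lemma is a form of Bargmann's isometry [2].

**Lemma 1.** *The map $\psi\mapsto\psi*\gamma_\tau$ is an isometry from $L^2(g_0)$ onto $\mathcal K$. Moreover,*

$$
|K(z)|\le C\tau^{-1/2}\|K\|_*\,e^{(d(z)+\tau)^2/(2\tau^2)},\qquad
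\|K\|_*^2\le\frac1\tau\int_{\mathbb C}|K|^2e^{-d^2/\tau^2}dA. \tag{3.1}
$$

For an effective sample size $\nu\ge1$, define

$$
L=\log(e+\nu\tau^{2\beta+1}),\quad s=\tau\sqrt L,\quad m=\frac L{\log(e+s^2)},\quad
\ell=\min\big\{1,\max(\nu^{-1/(2\beta+1)},s)\big\},
$$

$$
\Delta_\nu(x)=\frac{\sqrt{\ell\min(\ell,x,1-x)}}m+\frac\ell{m^2}.
$$

Thus $\Delta_\nu(x)$ is the resolution at $x$ of polynomials of degree $m$ on a window of length $\ell$.

**Proposition 1.** *For all $x\in I$ and $\nu\ge1$ there is an explicit $K_x\in\mathcal K$, a polynomial times a Gaussian, such that*

$$
\operatorname{bias}_x(K_x)+\nu^{-1/2}\|K_x\|_*\le C\Delta_\nu(x)^\beta .
$$

### 3.2 MLE for the random effects and its sufficiency

The MLE obtained in [4] can be written as

$$
\hat\phi_{j,T}=\tau^2\int_0^TJ_2\,dY^j,\qquad Y^j_t=\int_0^t\frac{k_H(t,u)}{\sigma(u)}\big(dX^j_u-a(X^j_u)\,du\big).
$$

**Proposition 2.** *We have $\hat\phi_{j,T}=\phi_j+\tau\xi_j$, where the $\xi_j$ are i.i.d. standard normal and independent of the effects. The vector $(\hat\phi_{j,T})_{j\le n}$ is sufficient for $f$. If $b/\sigma\ge C_0>0$, then $\tau^2\le\lambda_HC_0^{-2}T^{2H-2}$.*

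### 3.3 Density estimator and its optimality

Let $n\ge3$, and let $\mathcal G$ be the uniform grid of $I$ with $\lceil n^{1+1/\beta}\rceil$ steps. Given kernels $K_x=\psi_x*\gamma_\tau$ in $\mathcal K$, let $\bar\psi_x$ be $\psi_x$ clipped at the levels $\pm\|K_x\|_*\sqrt{n/\log n}$. Define

$$
\hat f(x)=\frac1n\sum_{j=1}^n\bar\psi_x(\hat\phi_{j,T}),\qquad x\in\mathcal G. \tag{3.2}
$$

At any other point, use the adjacent grid point on the side of the nearer endpoint of $I$.

**Theorem 1.** *Let $n\ge3$.*

1. *For every $x\in I$, $\ \mathcal R(x)\asymp\Delta_n(x)^\beta$.*
2. *Let $\nu=n/\log n$. With the kernels of Proposition 1,*
$$
\sup_{f\in\mathcal F}\mathbb E\sup_{x\in I}\frac{|\hat f(x)-f(x)|}{\Delta_\nu(x)^\beta}\le C .
$$
*Moreover, $\mathcal R_\infty\asymp\Delta_\nu(1/2)^\beta$.*

**Corollary 1.** *If $\|f''\|\le R$, $b/\sigma\ge C_0>0$ and $T\ge1$, then, with $C=C(R,H,C_0)$,*

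$$
\mathbb E\|\hat f-f\|\le C\Big(\frac{\log n}n\Big)^{2/5}+\frac{C\tau^2}{\log(e+\tau^5n/\log n)},\qquad \tau^2\le\frac{\lambda_H}{C_0^2T^{2-2H}} .
$$

**Remark 1.** Suppose that $n\tau^{2\beta+1}\ge1$ and $s\le1$. The resolution is then $\tau L^{-1/2}$ in the interior and $\tau L^{-3/2}$ at the endpoints. The transition occurs in a layer of width $\tau L^{1/2}$.

We turn to exact asymptotics. For the rest of this section, $\beta=r$ is an integer, $\nu=n$ and $n\tau^{2r+1}\ge1$, so that $\ell=\min(1,s)$. By Proposition 2, $\mathcal R(1-x)=\mathcal R(x)$, so it suffices to consider $x\le1/2$.

Call a subharmonic function $V$ on $\mathbb C$ *admissible* if

$$
V\le0\ \text{ on }I,\qquad V\le Q:=\frac L2+\frac{d^2}{2\tau^2}\ \text{ on }\mathbb C. \tag{3.3}
$$

Let $U$ be the supremum of all admissible functions. By Lemma 3 below, the limit

$$
\Lambda(x)=\lim_{y\downarrow0}y^{-1}U\big((\sqrt x+iy)^2\big),\qquad 0\le x\le\tfrac12,
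$$

exists and is positive. It defines a bandwidth and a shape parameter:

$$
h(x)=\frac{1+2\sqrt x\,\Lambda(x)}{\Lambda(x)^2},\qquad \alpha(x)=\frac1{1+2\sqrt x\,\Lambda(x)} .
$$

For $\alpha\in[0,1]$, put

$$
q_\alpha(v)=(1-\alpha)v+\alpha v^2,\qquad D_\alpha=q_\alpha(\mathbb R),\qquad p_r(t)=\frac{(-t)^{r-1}}{(r-1)!}.
$$

Thus $D_0=\mathbb R$, while for $\alpha>0$ we have $D_\alpha=[t_\alpha,\infty)$ with $t_\alpha=-(1-\alpha)^2/(4\alpha)$. Let $\mathcal E_\alpha$ be the set of real entire functions $E$ such that:

- $|E(q_\alpha(v))|\le C_E(1+|v|)^{C_E}e^{|\Im v|}$ on $\mathbb C$, for some $C_E$;
- if $\alpha>0$, then $E-p_r$ vanishes to order at least $r$ at $t_\alpha$.

Define

$$
B_r(\alpha)=\inf_{E\in\mathcal E_\alpha}\int_{D_\alpha}\big|p_r(t)\mathbf 1_{t<0}-E(t)\big|\,dt .
$$

**Theorem 2.** *The function $B_r$ is positive and continuous on $[0,1]$. Let $n\to\infty$, and let $T=T_n$ be any sequence such that $n\tau^{2r+1}\to\infty$.*

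1. *Uniformly in $x\in[0,1/2]$,*
$$
\mathcal R(x)=(1+o(1))\,R\,B_r(\alpha(x))\,h(x)^r .
$$
2. *If also $L/\log\log n\to\infty$, the kernels in (3.2) can be chosen so that*
$$
\sup_{f\in\mathcal F}\mathbb E\sup_{x\in I}\frac{|\hat f(x)-f(x)|}{\mathcal R(x)}\longrightarrow1 .
$$

**Remark 2.** By Theorem C of the Appendix, $B_r(0)$ is Favard's constant $A_r$; for example, $A_2=\pi^2/8$. The substitution $E(v^2)=p_r(v^2)g(v)$ gives

$$
B_r(1)=\frac1{(r-1)!}\inf\int_{\mathbb R}|g(v)|\,|v|^{2r-1}dv,
$$

over even entire $g$ of exponential type at most $1$ with $g(0)=1$. Up to normalization, this is the reciprocal of the $L^1$ Nikolskii constant in dimension $2r$, studied in [7, 14, 15].

For $0<x<1$, put $\omega(x)=\lim_{y\downarrow0}U(x+iy)/y$. This equals $\Lambda(x)/(2\sqrt x)$ when $x\le1/2$. Since $Q=\frac L2(1+d^2/s^2)$, the functions $\omega_s=\omega/L$ and $\Lambda_s=\Lambda/L$ depend on $(n,T)$ only through $s$.

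**Corollary 2.** *Assume that $L/\log\log n\to\infty$, and fix $x\in(0,1)$. Then*

$$
\mathcal R_\infty\sim A_rR\,(\inf\omega)^{-r},\qquad \mathcal R(x)\sim A_rR\,\omega(x)^{-r},\qquad \mathcal R(0)\sim B_r(1)R\,\Lambda(0)^{-2r}.
$$

1. *If $s\to0$, then $\omega(x)\sim\inf\omega\sim\sqrt L/\tau$ and $\Lambda(0)^2\sim c_*L^{3/2}/\tau$, for a universal constant $c_*\in(0.76,1.25)$.*
2. *If $s\to s_0\in(0,\infty)$, then $\omega\sim\omega_{s_0}\log n$ uniformly on $(0,1)$, and $\Lambda(0)\sim\Lambda_{s_0}(0)\log n$.*
3. *If $s\to\infty$, then $\omega(x)\sim m/\sqrt{x(1-x)}$ and $\inf\omega\sim\Lambda(0)\sim2m$.*

## 4. Illustration on the fractional Vasicek model

Take $a$ linear and $b=\sigma=1$, so that $\tau^2=\lambda_HT^{2H-2}$, and let $\beta=2$. The table follows from the results above; no simulation is involved. In the third row, $0<\varkappa<1/(5-5H)$ and $L\sim(1-5\varkappa(1-H))\log n$.

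| Horizon | Best order in (1.1) | $\mathcal R_\infty$ | $\mathcal R(0)$ |
|---|---|---|---|
| $T$ fixed | $1$ | $\sim\frac{\pi^2R}{32}\big(\frac{\log\log n}{\log n}\big)^2$ | $\sim\frac{B_2(1)R}{16}\big(\frac{\log\log n}{\log n}\big)^4$ |
| $\tau^2\log n\to s_0^2$ | $(\log n)^{-1/5}$ | $\sim\frac{\pi^2R}{8(\inf\omega_{s_0})^2(\log n)^2}$ | $\sim\frac{B_2(1)R}{\Lambda_{s_0}(0)^4(\log n)^4}$ |
| $T=n^\varkappa$ | $T^{-(2-2H)/5}$ | $\sim\frac{\pi^2R\lambda_H}{8\,T^{2-2H}L}$ | $\sim\frac{B_2(1)R\lambda_H}{c_*^2\,T^{2-2H}L^3}$ |
| $T^{1-H}\ge n^{1/5}$ | at least $n^{-1/5}$ | $\asymp(\log n/n)^{2/5}$ | $\asymp n^{-2/5}$ |

## 5. Conclusion and perspective

We have found the minimax order for the random effects density at every point and every horizon. We have also found the exact risk when $\beta$ is an integer and $n\tau^{2\beta+1}\to\infty$. In that range the endpoints are easier than the interior, and the ratio of the two risks tends to zero.

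Exact constants for non-integer $\beta$, or for bounded $n\tau^{2\beta+1}$, are not obtained here. Our estimators use $\beta$, so adaptation remains to be studied. The kernels of Theorem 2 come from a convex minimization and are not explicit. We have no closed form for $c_*$ or $\omega_s$.

## 6. Proofs

Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give

$$
\|\eta\|+\sup_{u\neq u'}\frac{|\eta(u)-\eta(u')|}{|u-u'|^{\min(\beta,1)}}\le C\Big([\eta]+\max_{j<r}\Big|\int_I\eta(u)u^jdu\Big|\Big). \tag{6.1}
$$

Hence every $f\in\mathcal F$ is bounded by $C$ and varies by at most $C/n$ between neighbouring grid points.

A *bump of width $\epsilon$* is a function $\epsilon^\beta\eta_0((u-u_1)/\epsilon)$. Here $\eta_0\ge0$ is a fixed smooth function supported in $[-1,1]$, with $\eta_0(0)=1$. Every bump has seminorm at most $C$.

### 6.1 Proof of Lemma 1

Fix $u$, and expand $\psi\in L^2(\mathcal N(u,\tau^2))$ in Hermite polynomials as $\sum c_k\mathrm{He}_k((\cdot-u)/\tau)$. Then $K=\psi*\gamma_\tau$ equals $\sum c_k((z-u)/\tau)^k$, and

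$$
\int\psi(y)^2\gamma_\tau(y-u)\,dy=\sum k!\,c_k^2=\frac1{\pi\tau^2}\int|K|^2e^{-|z-u|^2/\tau^2}dA .
$$

Integration over $u\in I$ gives the isometry. Conversely, if $K\in\mathcal K$, the expansion produces a preimage $\psi$ for almost every $u$. By uniqueness of the Laplace transform, this preimage does not depend on $u$.

By Cauchy–Schwarz, $|K(z)|^2e^{-|z-u|^2/\tau^2}\le\sum k!\,c_k^2$. Let $u_z$ be the point of $I$ nearest to $z$. Integrating over $I\cap[u_z-\tau,u_z+\tau]$ gives the first bound in (3.1). The second follows from $|z-u|^2\ge d(z)^2+(u-u_z)^2$ for $u\in I$. ∎

### 6.2 Proof of Proposition 1

The definitions give

$$
c\sqrt L\le m\le L,\qquad \ell\ge c\tau,\qquad \nu\ell^{2\beta+1}\ge ce^L. \tag{6.2}
$$

Let $I_x\subset I$ be the interval of length $\ell$ whose centre is nearest to $x$. It contains $I\cap[x-\ell/2,x+\ell/2]$. Let $t(\cdot)$ map $I_x$ affinely onto $[-1,1]$, and put

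$$
\delta_N(u)=\ell\Big(\frac{\sqrt{1-t(u)^2}}N+\frac1{N^2}\Big),\qquad u\in I_x .
$$

If $N\asymp m$, then $\delta_N(x)\asymp\Delta_\nu(x)$.

**A localized weight.** Take $N=1+\lfloor c_0m\rfloor$, with $c_0\le1$ a small constant, and let $\delta=\delta_N(x)$. Write $t(x)=\cos\theta_0$ with $\theta_0\in[0,\pi]$. Define a polynomial $P$ of degree at most $N-1$ by

$$
P(\cos\theta)=F_N(\theta-\theta_0)+F_N(\theta+\theta_0),\qquad F_N(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2 .
$$

Set

$$
W(z)=P(t(z))^{2r+2}e^{-\mu(z-x)^2},\qquad \mu=\tfrac18\min(L/\ell^2,\tau^{-2}).
$$

We claim that

$$
0\le W(u)\le C(1+|u-x|/\delta)^{-2r-2},\qquad u\in I. \tag{6.3}
$$

For $u\in I_x$, write $t(u)=\cos\theta$ with $\theta\in[0,\pi]$. Then $P(\cos\theta)\le C(1+N|\theta-\theta_0|)^{-2}$ and $1+|u-x|/\delta\le(1+N|\theta-\theta_0|)^2$, which gives (6.3).

For the remaining $u$, note that $0\le P\le2$ on $[-1,1]$. The Bernstein–Walsh inequality therefore gives

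$$
|P(t(z))|\le2(3+4|z-x|/\ell)^{N-1},\qquad z\in\mathbb C. \tag{6.4}
$$

If $u\in I\setminus I_x$, then $s\le\ell<1$, so $\mu\ell^2=L/8$. Also $y=|u-x|/\ell\ge1/2$. For small $c_0$, (6.4) yields $W(u)\le Ce^{-Ly^2/16}$. Since $|u-x|/\delta\le4L^2y$, (6.3) follows.

In the other direction, $P\ge4/\pi^2$ when $|\theta-\theta_0|\le\pi/N$, and $\mu\delta^2\le C$ by (6.2). Hence $W\ge c$ on a subinterval of $I$ that contains $x$ and has length $\asymp\delta$.

**The kernel.** By these two bounds, the matrix

$$
\Big(\delta^{-1}\int_IW(u)\big((u-x)/\delta\big)^{i+j}du\Big)_{0\le i,j<r}
$$

has its eigenvalues in $[c,C]$. So there is a polynomial $\Pi$ of degree less than $r$, with coefficients bounded by $C$, such that

$$
K_x(z)=\delta^{-1}W(z)\,\Pi\big((z-x)/\delta\big)
$$

reproduces at $x$ all polynomials of degree less than $r$. By Taylor's formula and (6.3),

$$
\operatorname{bias}_x(K_x)\le\int_I|K_x(u)|\,|u-x|^\beta du\le C\delta^\beta .
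$$

**Its norm.** Put $N_1=(2r+2)(N-1)+r$. For $\rho\ge0$,

$$
(3+4\rho/\ell)^{2N_1}\le Ae^{\mu\rho^2},\qquad A=\big[25\big(1+N_1/(\mu\ell^2)\big)\big]^{N_1}.
$$

We have $8\mu\ell^2\ge L/\max(1,s^2)\ge c$. Thus $\log A\le C_1N_1\log(e+s^2)$, with $C_1$ independent of $c_0$. For small $c_0$ this gives $A\le CL^Ce^{L/2}$. By (3.1), (6.4) and $3\mu\le3/(8\tau^2)$,

$$
\|K_x\|_*^2\le\frac{CN^{4r}A}{\tau\ell^2}\iint e^{-\mu(u-x)^2+3\mu y^2-y^2/\tau^2}du\,dy\le\frac{CL^Ce^{L/2}}\ell .
$$

Finally, (6.2) gives $\|K_x\|_*^2/\nu\le CL^Ce^{-L/2}\ell^{2\beta}\le C(\ell/m^2)^{2\beta}$. ∎

### 6.3 Proof of Proposition 2

The path $X^j$ determines the process

$$
\int_0^t\sigma^{-1}\big(dX^j-a(X^j)\,du\big)=W_t^{H,j}+\phi_j\int_0^t\frac b\sigma\,du .
$$

Conversely, this process determines $X^j$, because $a$ is Lipschitz. We obtain $Y^j_t=M^{H,j}_t+\phi_j\int_0^tJ_2\,dw^H$, where $M^{H,j}$ is the fundamental Gaussian martingale of [23], with bracket $w^H$. This proves the first assertion.

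By Girsanov's formula for fBm [17], the law of $X^j$ given $\phi_j=\varphi$ has density $\exp\{(\varphi\hat\phi_{j,T}-\varphi^2/2)/\tau^2\}$ with respect to its law for $\varphi=0$. Integrating against $f$ and applying the factorization criterion proves sufficiency.

If $b/\sigma\ge C_0$, then Cauchy–Schwarz gives $C_0w_T^H\le\int_0^TJ_2\,dw^H\le(w_T^H)^{1/2}/\tau$. ∎

### 6.4 Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Let $K=\psi*\gamma_\tau\in\mathcal K$. Then $\psi(\hat\phi_{1,T})$ has mean $\int_IKf$ and second moment at most $C\|K\|_*^2$. Using the empirical mean, we get

$$
\mathcal R(x)\le R\operatorname{bias}_x(K)+Cn^{-1/2}\|K\|_* . \tag{6.5}
$$

The clipping in (3.2) changes the mean by at most $C\|K_x\|_*\sqrt{\log n/n}$. Since $\log|\mathcal G|\le C\log n$, Bernstein's inequality and a union bound give a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that

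$$
|\hat f(x)-f(x)|\le R\operatorname{bias}_x(K_x)+\Xi\,\|K_x\|_*\sqrt{\log n/n}\qquad\text{for all }x\in\mathcal G. \tag{6.6}
$$

Moving from a point to its grid point does not increase $\Delta_\nu$, and $\Delta_\nu^\beta\ge cn^{-1/2}$. All the upper bounds in Theorem 1 now follow from Proposition 1.

Corollary 1 follows from Proposition 2 and the bound $\Delta_\nu\le C\ell/m\le C\max(\nu^{-1/5},\tau/\sqrt L)$.

**Lower bounds.** Put $\chi(\eta)^2=\int(\eta*\gamma_\tau)^2/g_0$. If $1\pm\eta\in\mathcal F$, then Proposition 2 and Theorem D give

$$
\mathcal R(x)\ge|\eta(x)|\Big(1-\sqrt{e^{n\chi(\eta)^2}-1}\Big). \tag{6.7}
$$

**Lemma 2.** *For $N\ge r$, there is a function $\eta$ on $I$ that vanishes off $I_x$, is orthogonal to all polynomials of degree at most $N$, and satisfies*

$$
[\eta]\le1,\qquad \|\eta\|\le C\ell^\beta,\qquad \eta(x)\ge c\,\delta_N(x)^\beta .
$$

*Proof.* Let $\mathcal V$ be the space of functions of finite seminorm that vanish on $I\setminus I_x$. Let $\Omega$ be the supremum of $\eta(x)$ over the $\eta\in\mathcal V$ that have $[\eta]\le1$ and the stated orthogonality. By (6.1), rescaled to $I_x$, these functions satisfy $\|\eta\|\le C\ell^\beta$. It remains to bound $\Omega$ from below.

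By the Hahn–Banach theorem, there is a polynomial $P$ of degree at most $N$ such that

$$
\Big|\eta(x)-\int_{I_x}P\eta\Big|\le\Omega\,[\eta],\qquad\eta\in\mathcal V. \tag{6.8}
$$

Write $\delta=\delta_N$. From its definition, $\delta(u')/\delta(u)\in[\frac12,\frac32]$ whenever $|u-u'|\le\delta(u)/16$.

Let $S=\max_{I_x}|P|\delta^{\beta+1}$ be attained at $u_0$. Theorem A gives $|P'|\le CS\delta^{-\beta-2}$. So $P$ has constant sign, and modulus at least $|P(u_0)|/2$, on a subinterval of $I_x$ of length $c\delta(u_0)$ that avoids $x$. Testing (6.8) with a bump on that subinterval gives $S\le C\Omega$.

Next test (6.8) with the bump of width $\delta(x)/16$ centred at $x$, restricted to $I$. This gives $c\,\delta(x)^\beta\le C\Omega+CS\le C\Omega$. ∎

Apply Lemma 2 with $N=r+\lceil C_2m\rceil$, where $C_2$ is a large constant. We claim that

$$
\chi(\eta)^2\le C/\nu. \tag{6.9}
$$

If $\ell=\nu^{-1/(2\beta+1)}$, this follows from the Cauchy–Schwarz bound $\chi(\eta)^2\le\int\eta^2$.

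Otherwise $\ell=\min(1,s)$, and $y:=\ell^2/\tau^2=L/\max(1,s^2)$. Let $u_c$ be the centre of $I_x$. Jensen's inequality gives $g_0\ge\ell e^{-y/24}\gamma_\tau(\cdot-u_c)$. Therefore

$$
\chi(\eta)^2\le\frac{e^{y/24}}\ell\sum_{k>N}\frac{\big(\int\eta(u)(u-u_c)^kdu\big)^2}{k!\,\tau^{2k}}
\le C\ell^{2\beta+1}e^{L/24}\sum_{k>N}\Big(\frac{ey}N\Big)^k .
$$

For large $C_2$ we have $ey/N\le\frac12(e+s^2)^{-1/2}$, so the last sum is at most $e^{-C_2L/2}$. As $\ell\le\tau\sqrt L$, we obtain $\chi(\eta)^2\le C\tau^{2\beta+1}e^{-L}\le C/\nu$. This proves (6.9).

Taking $\nu=n$ and applying (6.7) to a small fixed multiple of $\eta$ completes assertion 1.

For $\mathcal R_\infty$, take $\nu=n/\log n$ and $x=1/2$. If $n$ is bounded, then $\Delta_\nu\asymp\Delta_n$ and assertion 1 suffices. The same holds if $n$ is large and $\ell>n^{-1/(4\beta+2)}$, because then $\nu\tau^{2\beta+1}\ge n^{1/3}$.

In the remaining case, place $J=\lfloor1/\ell\rfloor$ non-overlapping translates $\eta_i$ of $\eta$ in $I$. Then $\log J\ge c\log n$. For small fixed $\epsilon$, the densities $1$ and $1+\epsilon\eta_i$ belong to $\mathcal F$, and their mutual distances are at least $c\epsilon\Delta_\nu(1/2)^\beta$. By (6.9), the Kullback divergences from the law under $f=1$ are at most $C\epsilon^2\log n$. Theorem D concludes the proof. ∎

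### 6.5 Two lemmas for Theorem 2

**Lemma 3.** *The function $U$ is admissible, nonnegative, and invariant under $z\mapsto\bar z$ and $z\mapsto1-z$. It satisfies*

$$
U\le2L\sqrt{d/\ell}\qquad\text{on }\{d<\ell/2\}. \tag{6.10}
$$

*The limit $\Lambda$ exists and is continuous on $[0,1/2]$, and*

$$
\max\Big(\frac{2L\sqrt x}s,\frac L{2\sqrt s}\Big)\le\Lambda(x)\le\frac{CL\sqrt{x+\ell}}\ell,\qquad
\frac{c\tau}{L^2}\le h(x)\le\frac{5\tau}{\sqrt L}. \tag{6.11}
$$

*Let $M=L^{1/4}$. As $L\to\infty$, uniformly in $x\le1/2$ and $|v|\le10M$,*

$$
U\big(x+h(x)q_{\alpha(x)}(v)\big)=(1+o(1))\,|\Im v|, \tag{6.12}
$$

*and the argument of $U$ lies in $I$ when $v$ is real.*

*Proof.* The symmetries are clear, and $U\ge0$ because $0$ is admissible.

A disc of radius $\ell/2$ centred on $I$ has a radius contained in $I$, and $Q\le L$ on this disc. By the slit-disc estimate of the Appendix, every admissible function satisfies (6.10). The upper semicontinuous regularization of $U$ is therefore admissible, so it equals $U$.

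On $\{0<d<\ell/16\}$, admissible functions are at most $L/2\le Q$. Poisson modification on discs in this set thus preserves admissibility. By Perron's theorem, $U$ is harmonic there.

Let $\rho=\ell/(64\sqrt{x+\ell})$. The function $\zeta\mapsto U((\sqrt x+\zeta)^2)$ is nonnegative and harmonic on the upper half-disc of radius $\rho$, and it tends to zero on the diameter. By reflection it equals $\sum_{k\ge1}c_k\Im\zeta^k$ there. So $\Lambda=c_1$ exists and is continuous in $x$. Positivity and $|\sin k\theta|\le k\sin\theta$ give $|c_k|\rho^{k-1}\le kc_1$. Hence

$$
U\big((\sqrt x+\zeta)^2\big)=\Lambda|\Im\zeta|\,\big(1+O(|\zeta|/\rho)\big),\qquad|\zeta|\le\rho/2. \tag{6.13}
$$

Since $U\le L/2$ there, $\Lambda\rho\le CL$. The functions $L|\Im z|/s$ and $\frac L2|\Im\sqrt{z/s}|$ are admissible, which gives the lower bounds on $\Lambda$. The bounds on $h$ follow.

We also obtain $\Lambda\rho\ge cL\ell/s\ge c\sqrt L$. Since $x+hq_\alpha(v)=(\sqrt x+v/\Lambda)^2$, (6.13) implies (6.12). ∎

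**Lemma 4.** *Let $M_n\to\infty$, and let $p\ge0$ be an integer. Suppose that entire functions $F_n$ satisfy*

$$
|F_n(v)|\le e^{o(M_n)+|\Im v|}\quad(|v|\le M_n),\qquad \int_{-M_n}^{M_n}\frac{|F_n(v)|}{(1+|v|)^{p}}\,dv\le C.
$$

*Then a subsequence converges locally uniformly, and its limit satisfies $|F(v)|\le C'(1+|v|)^pe^{|\Im v|}$.*

*Proof.* The function $\log(1+|F_n(v)e^{iv}(v+i)^{-p}|)$ is subharmonic on the upper half-disc of radius $M_n$. Seen from $v$, the arc has harmonic measure $O(|v|/M_n)$. On the diameter, harmonic measure has density at most $1/(\pi\Im v)$. Apply Jensen's inequality, and argue likewise in the lower half-plane. Uniformly on bounded sets, we get

$$
\log|F_n(v)|\le|\Im v|+p\log(1+|v|)+\log(1+C'/|\Im v|)+o(1).
$$

Averaging over unit discs replaces the third term by a constant. Montel's theorem then applies. ∎

### 6.6 Proof of Theorem 2

Take any sequence $x=x_n\in[0,1/2]$ along which $\alpha_n=\alpha(x_n)$ converges to some $\alpha\in[0,1]$. Write $h=h(x_n)$, $q_n=q_{\alpha_n}$ and $\tilde I=(I-x)/h$. We first prove that

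$$
\mathcal R(x_n)/(Rh^r)\longrightarrow B_r(\alpha). \tag{6.14}
$$

In this proof $n$ is large, and constants may also depend on $\alpha$ and on the fixed functions introduced below.

The left endpoint of $\tilde I$ is $t_{\alpha_n}$, and its right endpoint tends to infinity. So $\mathbf 1_{\tilde I}\to\mathbf 1_{D_\alpha}$ almost everywhere.

For $\zeta\in\mathbb C$, let $v,v^*$ be the roots of $q_n(v)=\zeta$, with $|v|\le|v^*|$. Their sum is $-(1-\alpha_n)/\alpha_n$ and their product is $-\zeta/\alpha_n$. It follows that

$$
|\Im v^*|=|\Im v|,\qquad \sqrt{1+|\zeta|}-1\le|v|\le4(1+|\zeta|),\qquad |\Im\zeta|\le\big(1+2\sqrt{|\zeta|}\big)|\Im v|. \tag{6.15}
$$

Since $Q\ge L/2\to\infty$, we also have, uniformly on $\mathbb C$,

$$
\frac L2+\frac{(d+\tau)^2}{2\tau^2}\le Q+\sqrt{2Q}+1=(1+o(1))\,Q. \tag{6.16}
$$

**Step 1: nearly optimal kernels for the limit problem.** For $k$ in $\mathcal L=L^1(\mathbb R,(1+|t|)^rdt)$, put

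$$
\mathsf m(k)=\max_{j<r}\Big|\int k(t)t^jdt-\mathbf 1_{j=0}\Big|,\qquad \mathsf n(k)=\sup_\eta\Big|\int k\eta\Big| .
$$

The supremum is over the $\eta$ with $|\eta^{(r)}|\le1$ and $\eta^{(j)}(0)=0$ for $j<r$. Both functionals are Lipschitz on $\mathcal L$.

For $K\in\mathcal K$, put $K^\sharp(t)=hK(x+ht)\mathbf 1_{\tilde I}(t)$. If $\mathsf m(K^\sharp)=0$, then $\operatorname{bias}_x(K)=h^r\mathsf n(K^\sharp)$.

Call a real entire function $k$ a *model kernel* if, for some $\theta<1$ and every $A$,

$$
|k(q_\alpha(v))|\le C_A(1+|v|)^{-A}e^{\theta|\Im v|},\qquad v\in\mathbb C .
$$

We regard it as the element $k\mathbf 1_{D_\alpha}$ of $\mathcal L$.

Fix an even function $\Psi\ge0$ with $\Psi(0)=1$, whose Fourier transform is smooth and supported in $[-1,1]$. For $0<\lambda\le1$, put

$$
\Psi_\lambda(t)=\Psi(\lambda t)\ \ \text{if }\alpha=0,\qquad \Psi_\lambda(t)=\Psi\big(\lambda\sqrt{(t-t_\alpha)/\alpha}\big)\ \ \text{if }\alpha>0 .
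$$

On $D_\alpha$, the function $(1+|t|)^j\Psi_\lambda^{(j)}(t)$ is bounded uniformly in $\lambda$. It tends pointwise to $\mathbf 1_{j=0}$ as $\lambda\to0$.

The moment matrix of $\Psi_{1/2}$ on $D_\alpha$ is positive definite. So suitable polynomial multiples $k_0,\dots,k_{r-1}$ of $\Psi_{1/2}$ are model kernels with $\int_{D_\alpha}k_it^j\,dt=\mathbf 1_{i=j}$ for $i,j<r$. The choice $E(t)=\int_t^\infty k_0(u)p_r(t-u)\,du$ shows that $B_r(\alpha)<\infty$.

We claim that for every $\epsilon>0$ there is a model kernel $k$ with

$$
\mathsf m(k)<\epsilon,\qquad \mathsf n(k)<B_r(\alpha)+\epsilon. \tag{6.17}
$$

Choose a nearly optimal $E\in\mathcal E_\alpha$, and put $G=p_r\mathbf 1_{t<0}-E$ and $k^\circ=(-1)^rE^{(r)}$. By Cauchy's estimates, $k^\circ$ satisfies the same kind of growth bound as $E$. Let $\eta$ decrease rapidly on $D_\alpha$, together with its first $r$ derivatives. Integration by parts gives, with $t'=0$,

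$$
\eta(t')-\int_{D_\alpha}k^\circ\eta=\int_{D_\alpha}G\,\eta^{(r)}. \tag{6.18}
$$

The boundary terms at $t_\alpha$ cancel by the definition of $\mathcal E_\alpha$.

Dilate this identity by a factor slightly greater than $1$, about $t_\alpha$ if $\alpha>0$ and about $0$ otherwise. Then (6.18) holds for new $k^\circ$, $G$ and $t'$. The growth bound for $k^\circ$ now has exponent $\theta_0|\Im v|$ with $\theta_0<1$, while $t'$ and $\int_{D_\alpha}|G|$ have changed by arbitrarily little.

For $\lambda<1-\theta_0$, the function $k=k^\circ\Psi_\lambda$ is a model kernel. Apply (6.18) to $t^j\Psi_\lambda$ for $j<r$, and to $\eta\Psi_\lambda$ for $\eta$ as in the definition of $\mathsf n$. Such $\eta$ satisfy $|\eta^{(r-j)}(t)|\le|t|^j$. Leibniz's rule and dominated convergence give, as $\lambda\to0$,

$$
\int_{D_\alpha}k\,t^j\,dt\to(t')^j,\qquad \limsup\mathsf n(k)\le|t'|^r+\int_{D_\alpha}|G| .
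$$

This proves (6.17).

**Step 2: lifting a model kernel.** We show that for every model kernel $k$ there are $K_n\in\mathcal K$ and $c>0$ with

$$
K_n^\sharp\to k\ \text{ in }\mathcal L,\qquad \|K_n\|_*^2\le n\tau^{2r}e^{-cL}. \tag{6.19}
$$

Put $\kappa=k$ if $\alpha=0$, and $\kappa=\frac12k\circ q_\alpha$ otherwise. Define

$$
\kappa_n(\zeta)=\big(\kappa(v)+\kappa(v^*)\big)\exp\big(-\zeta^2M^{-7/4}\big).
$$

This function is entire, because it is symmetric in the two roots.

Fix $\theta<\theta_1<\theta_2<1$, and let $\Phi(\zeta)=\theta_1U(x+h\zeta)$. For $|\zeta|\le2M$, (6.15) gives $(\Im\zeta)^2\le CM^{3/2}|\Im v|$. Together with (6.12), this yields

$$
|\kappa_n(\zeta)|\le C\exp\big(\Phi(\zeta)-|\zeta|^2M^{-7/4}\big),\qquad|\zeta|\le2M. \tag{6.20}
$$

Let $\varsigma:\mathbb C\to[0,1]$ be smooth, with gradient bounded by $1$, equal to $1$ on $\{|\zeta|\le M\}$ and to $0$ on $\{|\zeta|\ge2M\}$. Write $\varepsilon_n$ for quantities that are $O(L^{-A})$ for every $A$. By (6.20), $|\kappa_n\bar\partial\varsigma|\le\varepsilon_ne^\Phi$. Theorem B provides $g_n$ with

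$$
\bar\partial g_n=\kappa_n\bar\partial\varsigma,\qquad \int|g_n|^2e^{-2\Phi}(1+|\zeta|^2)^{-2}dA\le\varepsilon_n .
$$

On the disc $\mathbb D$ of centre $\zeta$ and radius $L^{-2}$, the Cauchy–Pompeiu formula gives

$$
|g_n(\zeta)|\le CL^2\|g_n\|_{L^2(\mathbb D)}+C\sup_{\mathbb D}|\bar\partial g_n|\le\varepsilon_n(1+|\zeta|^2)\sup_{\mathbb D}e^\Phi .
$$

By (6.11), $h\le\min(\ell,\tau)$. So (6.10) and (6.16) imply

$$
|g_n(t)|\le\varepsilon_n(1+t^2)\ \text{ on }\tilde I,\qquad |g_n(\zeta)|\le\varepsilon_n(1+|\zeta|^2)e^{\theta_2Q(x+h\zeta)}\ \text{ on }\mathbb C. \tag{6.21}
$$

The function $\varsigma\kappa_n-g_n$ is entire. With $c_1=(1-\theta_2)/4$, set

$$
K_n(z)=\frac1h\,(\varsigma\kappa_n-g_n)\Big(\frac{z-x}h\Big)\,e^{-c_1(z-x)^2/\tau^2}.
$$

We make $K_n$ real by averaging it with $\overline{K_n(\bar z)}$. This preserves the estimates below.

For $t\in\tilde I$ both roots are real, so $|\kappa_n(t)|\le C_A(1+|t|)^{-A}$ by (6.15). Moreover, $\kappa_n\to k$ pointwise in the interior of $D_\alpha$. Indeed, if $\alpha=0$, then $v\to t$ and $v^*\to-\infty$; if $\alpha>0$, the roots converge to those of $q_\alpha(v)=t$. The contribution of $g_n$ to $K_n^\sharp$ has $\mathcal L$-norm at most $\varepsilon_n(\tau/h)^{r+3}$, which tends to zero by (6.11). Since $h/\tau\to0$, dominated convergence gives $K_n^\sharp\to k$.

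For the norm, (6.20), (6.21) and $d(z)\ge|\Im z|$ give

$$
|K_n(z)|^2e^{-d(z)^2/\tau^2}\le L^C\tau^{-2}e^{\theta_2L}\big(1+|z-x|/\tau\big)^4e^{-2c_1|z-x|^2/\tau^2}.
$$

By (3.1), $\|K_n\|_*^2\le L^C\tau^{-1}e^{\theta_2L}$. As $e^L\sim n\tau^{2r+1}$, (6.19) follows.

**Step 3: the upper bound.** Lift the kernel in (6.17), and lift $k_0,\dots,k_{r-1}$. The moment matrix of the last $r$ lifts tends to the identity. We can therefore correct the moments of the first lift exactly, by subtracting a combination of the others with coefficients at most $2\epsilon$ in modulus. The resulting $K$ satisfies

$$
\operatorname{bias}_x(K)\le\big(B_r(\alpha)+C\epsilon\big)h^r,\qquad n^{-1/2}\|K\|_*\le h^re^{-c_\epsilon L}, \tag{6.22}
$$

where $c_\epsilon>0$ and $C$ does not depend on $\epsilon$. By (6.5), the upper limit in (6.14) is at most $B_r(\alpha)$.

**Step 4: a kernel dual to the hardest test.** Let

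$$
\Omega=\sup\big\{\eta(x):\ [\eta]\le R,\ \ L\sqrt n\,\chi(\eta)\le1\big\}.
$$

For such $\eta$ and each fixed $j$, Lemma 1 gives $|\int_I\eta(u)u^jdu|\le\|z^j\|_*\,\chi(\eta)\le C_jn^{-1/2}$. By (6.1) and the Arzelà–Ascoli theorem, these functions lie in a fixed compact subset of $C(I)$. Any limit point as $n\to\infty$ has all its moments equal to zero. Hence they tend to zero uniformly.

Subtracting $\int\eta$ changes $\eta(x)$ by at most $n^{-1/2}$ and does not increase $\chi$. After this subtraction, $1\pm\eta\in\mathcal F$. Since $n^{-1/2}=o(h^r)$, (6.7) and Step 3 give

$$
\Omega\le(1+o(1))\,\mathcal R(x)+o(h^r)\le Ch^r. \tag{6.23}
$$

Equip pairs $(\eta,g)$ with the seminorm $\max\big([\eta]/R,\ L\sqrt n\,\|g\|_{L^2(1/g_0)}\big)$. The functional $(\eta,\eta*\gamma_\tau)\mapsto\eta(x)$ has norm $\Omega$. Extend it to all pairs by the Hahn–Banach theorem. Its second component is integration against some $\psi\in L^2(g_0)$. Then $K=\psi*\gamma_\tau$ satisfies

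$$
R\operatorname{bias}_x(K)\le\Omega,\qquad\|K\|_*\le L\sqrt n\,\Omega. \tag{6.24}
$$

**Step 5: growth of this kernel.** By (3.1), (6.16), (6.23) and (6.24), we have $\tau|K|\le e^{(1+\epsilon_n)Q}$ for some positive $\epsilon_n\to0$. Put $S=\max(1,\tau\|K\|)$. Then $(1+\epsilon_n)^{-1}\log(\tau|K|/S)$ is admissible, so

$$
\tau|K|\le Se^{(1+\epsilon_n)U}. \tag{6.25}
$$

We next bound $S$. Let $h_0=\ell/L^2$. By (6.10), (6.25) and Cauchy's estimate, $\tau|K'|\le CS/h_0$ on $I$. Suppose that $S>1$. Then $\tau K$ has constant sign, and modulus at least $S/2$, on a subinterval of $I$ of length $ch_0$ that avoids $x$. A bump on that subinterval gives

$$
cSh_0^{r+1}/\tau\le\operatorname{bias}_x(K)\le C\tau^r .
$$

Hence $S\le L^C$ in all cases. By (6.12) and $\log L=o(M)$,

$$
h\,\big|K(x+hq_n(v))\big|\le e^{o(M)+|\Im v|},\qquad|v|\le M. \tag{6.26}
$$

**Step 6: the lower bound.** Since its bias is finite, $K$ reproduces at $x$ all polynomials of degree less than $r$. Define the entire function

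$$
E_n(\zeta)=h^{1-r}\int_{x+h\zeta}^1K(u)\,p_r(x+h\zeta-u)\,du .
$$

Then $E_n^{(r)}(\zeta)=(-1)^rhK(x+h\zeta)$. By the reproducing property, $E_n-p_r$ vanishes to order $r$ at $t_{\alpha_n}$. Taylor's formula with integral remainder gives

$$
\int_{\tilde I}\big|p_r\mathbf 1_{t<0}-E_n\big|\,dt=h^{-r}\operatorname{bias}_x(K)\le C. \tag{6.27}
$$

On $[0,1]\subset\tilde I$, the function $E_n$ is bounded in $L^1$, and $|E_n^{(r)}|\le L^C$. Therefore $|E_n^{(j)}(0)|\le L^C$ for $j<r$.

Integrate (6.26) $r$ times along the curves $u\mapsto q_n(uv)$, $0\le u\le1$. This shows that $F_n=(E_n\circ q_n)\,q_n'$ satisfies the first hypothesis of Lemma 4. The second holds with $p=2r+1$, by (6.27) and because $q_n$ is at most two-to-one.

So a subsequence of $(F_n)$ converges locally uniformly. The derivatives $q_n'$ converge to the nonzero affine function $q_\alpha'$. By the maximum principle, the functions $E_n\circ q_n$ are locally bounded along this subsequence. By (6.15), so are the $E_n$.

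A further subsequence of $(E_n)$ converges locally uniformly to some $E$. The growth bound of Lemma 4 passes to $E\circ q_\alpha$. If $\alpha>0$, the vanishing condition at $t_{\alpha_n}$ also passes to the limit. Thus $E\in\mathcal E_\alpha$.

We may start from a subsequence realizing the lower limit. Then Fatou's lemma, (6.27), (6.24) and (6.23) give

$$
B_r(\alpha)\le\liminf h^{-r}\operatorname{bias}_x(K)\le\liminf\frac{\mathcal R(x)}{Rh^r}.
$$

This proves (6.14).

**Step 7: conclusion.** Apply the same compactness argument to a minimizing sequence in $\mathcal E_\alpha$, with $M_n$ growing fast enough. It shows that the infimum defining $B_r(\alpha)$ is attained. If it were zero, the minimizer would vanish on $(0,\infty)$, hence identically. For $\alpha=0$ the integral would then be infinite, and for $\alpha>0$ the vanishing condition would fail. So $B_r(\alpha)>0$.

The function $\alpha(x)$ is continuous, with $\alpha(0)=1$ and $\alpha(1/2)\to0$. Every point of $[0,1]$ is therefore the limit of some sequence $\alpha(x_n)$. Now let $\alpha^{(j)}\to\alpha$. By (6.14), we can choose $n_j\to\infty$ and $x_{n_j}$ so that $\alpha(x_{n_j})$ is within $1/j$ of $\alpha^{(j)}$ and the ratio in (6.14) is within $1/j$ of $B_r(\alpha^{(j)})$. Applying (6.14) along this sequence gives $B_r(\alpha^{(j)})\to B_r(\alpha)$. Hence $B_r$ is continuous.

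Every sequence $(x_n)$ has a subsequence along which $\alpha(x_n)$ converges. Assertion 1 follows.

For assertion 2, let $K_x$ minimize, to within $1/n$, the quantity

$$
R\operatorname{bias}_x(K)+L\,\|K\|_*\sqrt{\log n/n}\qquad\text{over }K\in\mathcal K .
$$

Here $L\sqrt{\log n}=e^{o(L)}$. By (6.22), symmetry and the same subsequence argument, the value attained is at most $(1+o(1))\mathcal R(x)$, uniformly in $x\in I$. So (6.6) gives

$$
|\hat f(x)-f(x)|\le(1+o(1))\,(1+\Xi/L)\,\mathcal R(x),\qquad x\in\mathcal G .
$$

Between neighbouring grid points, every $f\in\mathcal F$ varies by $O(1/n)$, and hence so does $\mathcal R$. This is negligible because $\mathcal R\ge cn^{-1/2}$. The upper limit in assertion 2 is therefore at most $1$. By the definition of $\mathcal R(x)$, the quantity is never smaller than $1$. ∎

### 6.7 Proof of Corollary 2

Theorem 2 gives $\mathcal R_\infty\sim\sup_x\mathcal R(x)$. We have $h=\omega^{-1}+\Lambda^{-2}$ and $\alpha h=\Lambda^{-2}$. By continuity of $B_r$, for every $\epsilon>0$,

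$$
\big|B_r(\alpha)h^r-A_r\omega^{-r}\big|\le\epsilon\,\omega^{-r}+C_\epsilon\Lambda^{-2r}.
$$

By (6.11), $\Lambda^{-2}\le4s/L^2=o(\ell/L)$ uniformly, while $1/\omega(x)\ge c_x\ell/L$ for fixed $x\in(0,1)$. This gives the first two equivalences. The third is the case $\alpha=1$ of Theorem 2.

**Case 1.** By (6.11), $\omega\ge L/s=\sqrt L/\tau$. On the rectangle $[0,1]\times[0,s]$ we have $U\le L$. So $U-L\Im z/s$ is at most $L$ times the harmonic measure of the two vertical sides. At a fixed $x$, this harmonic measure has normal derivative $O(s^{-1}e^{-c_x/s})$. Hence $\omega(x)\sim L/s$.

The function $U(s\zeta)/L$ is the envelope for the interval $[0,1/s]$ and the obstacle $\frac12(1+\operatorname{dist}(\zeta,[0,1/s])^2)$. It decreases as $s\downarrow0$. Therefore $s\Lambda(0)^2/L^2$ decreases to a limit $c_*$.

To bound $c_*$, let $\lambda_0=\min_{\rho>0}(1+\rho^2)/(2\sqrt\rho)$, so that $\lambda_0^2=4/(3\sqrt3)$. The function $\lambda_0|\Im\sqrt\zeta|$ is admissible for the rescaled problem, which gives $c_*\ge\lambda_0^2>0.76$. The slit-disc estimate with radius $3^{-1/2}$ gives $c_*\le16\lambda_0^2/\pi^2<1.25$.

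**Case 2.** Write $V_s=U/L$. Comparing the obstacles gives $V_s\le V_{s'}\le(s/s')^2V_s$ for $s'\le s$. Also $L\sim\log n$ in this case. The claim follows.

**Case 3.** Let $G_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. Since $G_I\le\log(3+4d)$, the function $LG_I/(2\log(3+4s))$ is admissible.

On the ellipse $\{G_I=\log(s/\log s)\}$ we have $d\le s/\log s$, so $U\le(\frac12+o(1))L$ there. By the maximum principle and the preceding lower bound, $U=(1+o(1))\,m\,G_I$ inside the ellipse. It remains to note that $\partial_yG_I(x+i0)=1/\sqrt{x(1-x)}$ and $G_I(-y^2)\sim2y$ as $y\downarrow0$. ∎

## Appendix

We recall the classical results used in the proofs.

**Theorem A (Bernstein–Walsh and Dzyadyk inequalities; see [11]).** *Let $P$ be a polynomial of degree at most $N$. Then $|P(z)|\le(1+2|z|)^N\max_{[-1,1]}|P|$ on $\mathbb C$. For $N\ge1$, put $\rho_N(t)=\sqrt{1-t^2}/N+N^{-2}$. If $p\in\mathbb R$ and $|P|\le\rho_N^p$ on $[-1,1]$, then $|P'|\le C_p\rho_N^{p-1}$ on $[-1,1]$.*

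**Theorem B (Hörmander [16, Theorem 4.4.2]).** *Let $\Phi$ be subharmonic on $\mathbb C$, and let $\int|F|^2e^{-2\Phi}dA<\infty$. Then $\bar\partial g=F$ has a solution with*

$$
\int|g|^2e^{-2\Phi}(1+|\zeta|^2)^{-2}dA\le\int|F|^2e^{-2\Phi}dA .
$$

**Theorem C (Krein, Sz.-Nagy; see [1, 20]).** *The $L^1(\mathbb R)$ distance from $p_r\mathbf 1_{t<0}$ to the entire functions of exponential type at most $1$ is Favard's constant*

$$
A_r=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(r+1)}}{(2k+1)^{r+1}} .
$$

*It is attained by a real function of polynomial growth on $\mathbb R$, which belongs to $\mathcal E_0$.*

**Theorem D (Le Cam, Fano; see [27, Chapter 2]).** *Suppose that two real parameter values are at distance $2\delta$, and that their laws are at total variation distance $V$. Then the maximal absolute risk of any estimator is at least $\delta(1-V)$. Moreover,*

$$
V(P^{\otimes n},P_0^{\otimes n})\le\tfrac12\big(e^{n\chi^2(P,P_0)}-1\big)^{1/2}.
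$$

*Suppose that $J+1\ge3$ parameters are $2\delta$-separated in a metric, and that their laws satisfy $\mathrm{KL}(P_i,P_0)\le\frac1{10}\log J$. Then the maximal risk is at least $c\delta$, with $c$ an absolute constant.*

**Slit-disc estimate.** In the upper unit half-disc, the harmonic measure of the arc at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi|\zeta|$. Let $V$ be subharmonic near the disc $|z-u|\le\rho$. Suppose that $V\le A$ on the disc, with $A\ge0$, and that $V\le0$ on one radius. Taking a square root and applying the maximum principle gives

$$
V(z)\le\frac{4A}\pi\sqrt{|z-u|/\rho}\qquad\text{on the disc.}
$$
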